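# A Short Proof for the Decremental Checking of Braess Paradox in Dynamic Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed net with one source and one target is *vulnerable* if some choice of latencies and demand makes it exhibit Braess paradox. Fiorenza, Gorla and Salvo showed that vulnerability of a net with $n$ nodes and $m$ edges can be maintained under edge removals in total time $O(m^2)$. Their proof examines a cycle by means of seven conditions. We examine a strongly connected component instead, and apply Menger's theorem once: either two disjoint paths cross the component and the net is vulnerable, or a single node meets all crossing paths and every cycle through that node has a redundant edge. This shorter proof also gives better bounds: $O(nm)$ for the static problem, and $O((n+k)m)$ in total for $k$ removals. We also give a direct proof of the seven-condition theorem itself.

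## 1 Introduction

In a traffic network, selfish agents travel from a source $s$ to a target $t$ along edges whose latency grows with their load. Traffic settles in a *Wardrop equilibrium* [17], where nobody gains by changing route. *Braess paradox* [2] is the phenomenon that closing some edges may lower the equilibrium latency.

The standard example is the Wheatstone graph $\mathcal W$, with edges
$$s\to u,\qquad s\to v,\qquad u\to v,\qquad u\to t,\qquad v\to t .$$
Let the latency be equal to the load on $s\to u$ and $v\to t$, to $1$ on $s\to v$ and $u\to t$, and to $0$ on the bridge $u\to v$. One unit of traffic has equilibrium latency $2$ with the bridge, and $3/2$ without it.

Roughgarden [14] asked which graphs are *vulnerable*, that is, admit the paradox for some latencies and demand. When every edge lies on a simple $st$-path, they are exactly the graphs that are not series-parallel. This is due to Milchtaich [13] for undirected graphs and to Chen, Diao and Hu [5] for directed ones. The obstacle in general digraphs is that recognizing the *redundant* edges, those on no simple $st$-path, is NP-hard [4].

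Cenciarelli, Gorla and Salvo [3, 4] characterized vulnerability by the presence of a copy of $\mathcal W$. They decided it in time $O(nm^2)$, by repeatedly finding in a cycle either such a copy or a redundant edge. Algorithms with cost $O(m^2)$ were then given by Matsubayashi and Saito [11], who alternate series and parallel decompositions, and by Abe and Yamada [1], who refine [4].

Dynamic nets were studied by Fiorenza, Gorla and Salvo, under insertions in [9] and under removals in [8]. The main result of [8] is that linear time suffices, in a net with cycles, either to establish vulnerability or to find a redundant edge on a cycle. Any sequence of removals can therefore be handled in total time $O(m^2)$, which is $O(m)$ amortized over $\Theta(m)$ removals. The proof introduces seven conditions on a cycle closest to $s$ and shows that each implies vulnerability. It then shows that a certain edge is redundant if all seven fail, and checks them with four procedures.

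Here we prove this result with one condition and one standard test. We keep the outer loop of [4], and the idea from [8] that an edge found redundant can be discarded for good. What changes is the object examined. Paths that enter a cycle may intersect paths that leave it, and this creates many cases. For a strongly connected component no such intersection is possible, and Menger's theorem does the rest. This elementary property of components is well known; it is used, for instance, in the study of redundant edges of planar digraphs [7]. Our rule for discarding edges extends the rule of [4] for cycles with a single entry or exit.

The rule destroys all cycles through a node at once, so it is applied at most $n$ times. We obtain total time $O((n+k)m)$ for $k$ removals (Theorem 8). For $k=0$, this improves the static bound from $O(m^2)$ to $O(nm)$.

Section 2 gives the background and Section 3 the outer loop. Section 4 proves the graph-theoretic dichotomy, Section 5 checks it in linear time, and Section 6 bounds the total cost. Section 7, which the algorithm does not need, proves the seven-condition statement [8, Theorem 13]. Section 8 concludes.

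## 2 Preliminaries

A *net* $(G,s,t)$ is a directed multigraph with two distinct nodes $s$ and $t$. The input net has $n$ nodes and $m\ge1$ edges. We assume that it has no isolated nodes other than possibly $s$ and $t$, so that $n\in O(m)$.

A *walk* may repeat nodes, whereas a *path* may not; a single node is a path. Every walk contains a path with the same extremes. *Disjoint* means node disjoint. We write $P[a,b]$ for the part of a path or cycle $P$ from $a$ to $b$, with round brackets to exclude an extreme, and we denote concatenation by juxtaposition. An edge is *redundant* if it lies on no $st$-path.

A net is *trimmed* if it has no loops, no edge enters $s$ or leaves $t$, and every node lies on an $st$-walk. To *trim* a net, delete the loops and the edges entering $s$ or leaving $t$, and then all nodes other than $s,t$ that lie on no $st$-walk. This takes two graph searches and preserves the set of $st$-paths. The result is trimmed or has no edges.

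**Definition 1.** An *$st$-embedding of $\mathcal W$* with *branch nodes* $(a,u,v,b)$ consists of four distinct nodes and seven paths
$$s\leadsto a,\quad a\leadsto u,\quad a\leadsto v,\quad u\leadsto v,\quad u\leadsto b,\quad v\leadsto b,\quad b\leadsto t$$
that meet only in the common extremes displayed. We allow $a=s$ and $b=t$.

We use three known facts, all of which are also used in [8]. Appendix A defines vulnerability and series-parallel nets, and recalls the short proofs of (a) and (b).

**Fact 2.**

- **(a)** Deleting redundant edges does not affect vulnerability [4].
- **(b)** A net with an $st$-embedding of $\mathcal W$ is vulnerable [3, 4].
- **(c)** A trimmed *acyclic* net is vulnerable if and only if it is not series-parallel [5], and this can be tested in linear time [16].

## 3 A High-level Decremental Algorithm

We keep a working copy $H$ of the current net $G$, with the same $st$-paths. Initially $H=G$. When an edge is removed from $G$, we remove it from $H$ too, if it is still there. At the start and after each removal we run the following procedure, whose changes to $H$ are permanent.

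**Algorithm 1: IsVuln$(H)$**

```
1  loop
2      trim H
3      if H has no edges then return NotVuln
4      if H is acyclic then
5          return NotVuln if H is series-parallel, and Vuln otherwise
6      if Analyze(H) reports Vuln then return Vuln
7      delete from H the edge set F that Analyze(H) reported
```

The function *Analyze* receives a trimmed net with a cycle. In time $O(m)$, it must either correctly report that the net is vulnerable, or report a set $F$ of redundant edges with the following property: some node lies on a cycle before $F$ is deleted, and on no cycle afterwards. The next two sections provide this function.

## 4 A Graph-Theoretic Condition for Vulnerability

### 4.1 Definitions and Notation

Throughout this section, $G$ is a trimmed net and $K$ is any strongly connected component with at least two nodes. Since no edge enters $s$ or leaves $t$, we have $s,t\notin K$.

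- An *entry* is a node of $K$ with an incoming edge from outside $K$.
- An *exit* is a node of $K$ with an outgoing edge to outside $K$.
- A *traversal* is a path inside $K$ from an entry to an exit, possibly a single node.
- A *bottleneck* is a node of $K$ that lies on every traversal.

Let $U$ be the set of nodes outside $K$ that reach $K$, and $D$ the set of nodes outside $K$ that are reachable from $K$. By maximality of $K$, the sets $U$, $K$ and $D$ are pairwise disjoint.

**Lemma 3.**

1. Every $st$-walk that meets $K$ contains a traversal. In particular, a traversal exists.
2. Every traversal extends to an $st$-path by adding nodes of $U$ before it and nodes of $D$ after it.

*Proof.* (1) Since $s,t\notin K$, a maximal subwalk inside $K$ goes from an entry to an exit. Some $st$-walk meets $K$ because $G$ is trimmed.

(2) The first node of the traversal has an in-neighbour $w\in U$. Take a path from $s$ to $w$. All its nodes reach $K$, and none is in $K$ because $w\notin D$. So this path lies in $U$. Symmetrically, the traversal continues to $t$ inside $D$. As $U$, $K$ and $D$ are disjoint, the three pieces form a path. ∎

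### 4.2 Sufficient Conditions for Vulnerability and for Redundancy

**Proposition 4.** If $K$ has two disjoint traversals, then $G$ has an $st$-embedding of $\mathcal W$.

*Proof.* Extend the traversals $P_1,P_2$ to $st$-paths $R_1,R_2$ by Lemma 3(2). Let $B$ be a shortest path inside $K$ from $P_1$ to $P_2$; it exists because $K$ is strongly connected. It goes from some $u\in P_1$ to some $v\in P_2$, and has no internal node on $R_1$ or $R_2$.

Along $R_2$, let $a$ be the last node before $v$ that lies on $R_1$, and $b$ the first node after $v$ that lies on $R_1$. They exist because both paths contain $s$ and $t$. The two paths share no node of $K$, so $a\in U$, $b\in D$, and $R_2(a,b)$ avoids $R_1$. Hence $R_1$ visits $a,u,b$ in this order, and
$$R_1\ \cup\ R_2[a,b]\ \cup\ B$$
is an embedding with branch nodes $(a,u,v,b)$. ∎

For a bottleneck $x$, define
$$A=\{w\in K\setminus\{x\}:\ w\text{ is reachable from $s$ in }G-x\},$$
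$$F_x=\{\text{edges from }K\setminus A\text{ to }A\cup\{x\}\}.$$

**Proposition 5.** Every edge of $F_x$ is redundant, and every cycle through $x$ contains an edge of $F_x$.

*Proof.* Let $u\to v$ be in $F_x$. Every walk from $s$ to $u$ contains $x$, since $u\in K\setminus A$. Every walk from $v$ to $t$ contains $x$ as well. This is clear if $v=x$. If $v\in A$, a counterexample would extend to an $st$-walk that meets $K$ and avoids $x$, contrary to Lemma 3(1). So an $st$-walk through $u\to v$ visits $x$ both before and after this edge, and is not a path.

A cycle through $x$ lies in $K$. Follow it from $x$ up to the first edge whose head is in $A\cup\{x\}$. The tail of this edge is $x$ or a node outside $A\cup\{x\}$, so the edge is in $F_x$. ∎

### 4.3 Main Theorem

We use Menger's theorem [12] in its directed form [10]: for node sets $I,O$ of a digraph, the maximum number of disjoint paths from $I$ to $O$ equals the minimum size of a node set that meets all such paths.

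**Theorem 6.** Let $K$ be a strongly connected component, with at least two nodes, of a trimmed net $G$. Exactly one of the following holds.

1. $K$ has two disjoint traversals. In this case $G$ is vulnerable.
2. $K$ has a bottleneck $x$. In this case the edges of $F_x$ are redundant, and $x$ lies on no cycle of $G-F_x$.

*Proof.* Apply Menger's theorem inside $K$ to the entries and the exits. Since a traversal exists, either there are two disjoint traversals or one node meets all traversals, and not both. The consequences follow from Proposition 4 with Fact 2(b), and from Proposition 5. ∎

For example, take the cycle $v\to x\to u\to v$, with edges from $s$ to $v$ and $x$, and from $x$ and $u$ to $t$. There are two entries and two exits, but $x$ is a bottleneck. Here $A=\{v\}$ and $F_x=\{u\to v\}$.

## 5 Algorithmic Checking of the Condition

**Proposition 7.** *Analyze* can be implemented in time $O(m)$.

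*Proof.* The net has a cycle and no loops, so it has a strongly connected component $K$ with at least two nodes. One can be found in linear time [15].

We decide the alternative of Theorem 6 by the usual flow construction [10]. Split each $w\in K$ into an edge $w^-\to w^+$ of capacity $1$. Add the following edges, of capacity $2$:

- $w^+\to z^-$ for each edge $w\to z$ inside $K$;
- an edge from a new source to $w^-$ for each entry $w$;
- an edge from $w^+$ to a new sink for each exit $w$.

Attempt two augmentations of one unit, each by one graph search. The first succeeds because a traversal exists. If the second succeeds, the flow gives two disjoint traversals, and we report Vuln.

Otherwise the failed search gives a cut of capacity $1$. This cut is a single edge $x^-\to x^+$, so $x$ is a bottleneck. One more search computes $A$, and we report $F_x$. The node $x$ lies on a cycle because $x\in K$, and by Theorem 6 it lies on none once the redundant edges $F_x$ are deleted. ∎

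## 6 A Linear-time Amortized Decremental Algorithm

**Theorem 8.** Given a net with $n$ nodes and $m$ edges and an online sequence of $k\ge0$ edge removals, one can decide vulnerability, initially and after each removal, in total time $O((n+k)m)$.

*Proof.* We use the algorithm of Section 3. Lines 2 and 7 preserve the $st$-paths of $H$, and a removal destroys the same $st$-paths in $G$ and in $H$. So $G$ and $H$ always have the same $st$-paths, and by Fact 2(a) one is vulnerable exactly when the other is. Line 3 is correct because there is no $st$-path, line 5 by Fact 2(c), and line 6 by Proposition 7.

Each iteration of the loop costs $O(m)$. Over all calls, exactly $k+1$ iterations return an answer. Every other iteration executes line 7, after which some node that was on a cycle of $H$ is on none. Since $H$ never gains edges, this happens at most once per node. So there are at most $n+k+1$ iterations. ∎

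Since $k\le m$ and $n\in O(m)$, the total time is always $O(m^2)$, the bound of [8]. The amortized cost per removal, initialization included, is $O(m)$ as soon as $k\in\Omega(n)$. The case $k=0$ is a static algorithm with cost $O(nm)$.

## 7 The Seven Conditions Revisited

Our algorithm chooses its own redundant edges, whereas Theorem 13 of [8] concerns one particular edge $\hat e$ of one particular cycle. We now prove that statement too. We start, as [8] does, from an $st$-path through $\hat e$, but keep only a prefix and a suffix of it. These two paths give a copy of $\mathcal W$ directly, and the seven conditions cover their possible positions.

### 7.1 Definitions and Notation

The setting is that of [8], and the net need not be trimmed. Among the nodes on cycles of length at least two, let $\varepsilon^*$ be one closest to $s$. Let $C$ be such a cycle through $\varepsilon^*$, and $P^*$ a shortest path from $s$ to $\varepsilon^*$.

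In this section, an *exit* is a node of $C$ that has a path to $t$ with no internal node on $C$. Going around $C$ from $\varepsilon^*$, let $\xi_1$ be the first exit and $\hat\xi$ the last. Let $\hat e$ be the edge of $C$ leaving $\hat\xi$, and $\hat P$ a path from $\hat\xi$ to $t$ that meets $C$ only in $\hat\xi$.

No node of $P^*[s,\varepsilon^*)$ is reachable from $C$, since it would lie on a cycle and be closer to $s$ than $\varepsilon^*$. Hence
$$Q=P^*\;C[\varepsilon^*,\hat\xi]\;\hat P$$
is an $st$-path containing all exits. We write $<$ for the order along $Q$.

Call a path *clear* if it has no internal node on $C\cup\hat P$. When $\xi_1\ne\hat\xi$, let $t'$ be the last node of $\hat P$ reached from $\xi_1$ by a clear path, and define the following sets.

- $\mathcal E$, $X$ and $\Omega$ consist of the nodes of $C(\hat\xi,\xi_1]$, $Q(\xi_1,t')$ and $Q[t',t]$, respectively, that are reached from $s$ by a clear path. The first node of $\mathcal E$ along $C(\hat\xi,\xi_1]$ is $\varepsilon_1$.
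- $\Gamma$ and $Y$ consist of the nodes of $Q(\hat\xi,t']$ and $Q(t',t]$, respectively, that are reached from $\xi_1$ by a path with no internal node on $\hat P$.

The seven conditions are:

- $A_1$: $X\neq\varnothing$.
- $A_2$: for some $\omega\in\Omega$, some exit reaches $t$ in $G-\omega$.
- $A_3$: $\varepsilon_1\in C(\hat\xi,\varepsilon^*)$, and $\varepsilon_1$ reaches $C(\varepsilon^*,\hat\xi]$ in $G-\varepsilon^*$.
- $A_4$: $Y\ne\varnothing$.
- $A_5$: for some $\gamma\in\Gamma$, some path from $\hat\xi$ to $t$ avoids $\gamma$ and has no internal node on $C$.
- $A_6$: two exits $\xi<\xi'$ have clear paths to nodes $\gamma<\gamma'$ of $Q(\hat\xi,t]$, respectively.
- $A_7$: for some exit $\xi$, some path from $\varepsilon^*$ to $\hat\xi$ avoids $\xi$ and $Q(\hat\xi,t]$.

This wording is more demanding than that of [8] in three places. The paths defining $\Omega$ may not pass through $C$, the path in $A_5$ may not end in $\gamma$, and $A_6$ keeps only the first of its two original alternatives. Each change makes a condition harder to satisfy, so it can only strengthen the theorem below.

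### 7.2 Two Disjoint Paths

**Lemma 9.** If $\hat e$ is not redundant, there are an exit $\xi<\hat\xi$, a node $b>\xi$ of $Q$, and disjoint paths $S$ from $s$ to $b$ and $T$ from $\xi$ to $t$, such that
$$S\cap Q[\xi,t]=\{b\}\qquad\text{and}\qquad T\cap(P^*\cup C)=\{\xi\}.$$

*Proof.* Let $R$ be an $st$-path through $\hat e$, and $\xi$ its last node on $C$. Then $\xi$ is an exit, and $R$ visits it strictly after $\hat\xi$. Thus $\xi\neq\hat\xi$, and so $\xi<\hat\xi$.

Let $b$ be the first node of $R$ in $Q(\xi,t]$. Since $\hat\xi\in Q(\xi,t]$, the path $R$ visits $b$ no later than $\hat\xi$. So $S=R[s,b]$ and $T=R[\xi,t]$ are disjoint. The two equalities follow from the choice of $b$ and $\xi$, and from the fact that $P^*[s,\varepsilon^*)$ is unreachable from $C$. ∎

**Theorem 10.** In the setting of Section 7.1, suppose that $\hat e$ is not redundant. Then $C$ has at least two exits, and:

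1. $G$ has an $st$-embedding of $\mathcal W$, and so is vulnerable;
2. at least one of $A_1,\dots,A_7$ holds.

*Proof.* Take $\xi,b,S,T$ from Lemma 9. The exits $\xi$ and $\hat\xi$ are distinct.

(1) Let $a$ be the last node of $S[s,b)$ on $Q$, so that $a<\xi$. List the nodes of $T\cap Q$ in the order of $T$. They lie in $Q[\xi,t]\setminus\{b\}$, the first is $\xi$, and the last is $t$. Hence two consecutive ones, $c$ and then $d$, satisfy $a<\xi\le c<b<d$. Then $Q\cup S[a,b]\cup T[c,d]$ is an embedding with branch nodes $(a,c,b,d)$.

(2) There are three cases.

*Case 1: $S[s,b)$ avoids $C$.* Then $S$ is clear, and $b>\xi_1$. So either $b\in X$, which is $A_1$, or $b\in\Omega$, and $T$ gives $A_2$.

*Case 2: $S[s,b)$ meets $C$, and $b\in C$.* If $S$ has a node $z$ in $C[\varepsilon^*,\xi)$, the walk $C[\varepsilon^*,z]\,S[z,b]\,C[b,\hat\xi]$ gives $A_7$. Otherwise $S$ avoids $C[\varepsilon^*,\xi]$, and its first node $z$ on $C$ lies in $C(\hat\xi,\varepsilon^*)$. Then $z\in\mathcal E$, so $\varepsilon_1\in C(\hat\xi,z]$, and the walk $C[\varepsilon_1,z]\,S[z,b]$ gives $A_3$.

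*Case 3: $S[s,b)$ meets $C$, and $b\notin C$.* Here $b>\hat\xi$. The last node $z$ of $S$ on $C$ is an exit, as $S[z,b]\,\hat P[b,t]$ shows, and so $z<\xi$. Let $g$ be the first node of $T$ on $\hat P$; then $g\notin\{\hat\xi,b\}$. If $b<g$, the clear paths $S[z,b]$ and $T[\xi,g]$ give $A_6$.

Suppose instead that $g<b$. The path $C[\xi_1,z]\,S[z,b]$ shows that $b\in Y\cup\Gamma$. If $b\in Y$, we have $A_4$. If $b\in\Gamma$, the walk $\hat P[\hat\xi,g]\,T[g,t]$ avoids $b$ and gives $A_5$. ∎

Part (2) gives Theorem 13 of [8] by contraposition. Part (1) is the conclusion that [8] draws by combining that theorem with its seven sufficiency proofs.

## 8 Conclusions

Working with strongly connected components turns the search for a copy of $\mathcal W$ or a redundant edge into the two-path case of Menger's theorem. The resulting algorithm needs only graph searches and the series-parallel test, and it discards redundant edges in at most $n$ rounds over the whole sequence of removals.

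The analysis does not cover insertions, which can make a discarded edge useful again, so it does not settle the fully dynamic problem raised in [8, 9]. It is also natural to ask whether the static problem can be solved in linear time.

## References

1. K. Abe and T. Yamada. Faster algorithm for deciding the vulnerability of flow network (in Japanese). *FIT 2023*, paper A-032.
2. D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12:258–268, 1968.
3. P. Cenciarelli, D. Gorla and I. Salvo. Inefficiencies in network models: a graph-theoretic perspective. *Inf. Process. Lett.* 131:44–50, 2018.
4. P. Cenciarelli, D. Gorla and I. Salvo. A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs. *Algorithmica* 81, 2019. arXiv:1610.09320.
5. X. Chen, Z. Diao and X. Hu. Network characterizations for excluding Braess's paradox. *Theory Comput. Syst.* 59, 2016.
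6. R. J. Duffin. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10:303–318, 1965.
7. J. Fakcharoenphol, B. Laekhanukit and P. Sukprasert. Finding all useless arcs in directed planar graphs. arXiv:1702.04786, 2017.
8. D. Fiorenza, D. Gorla and I. Salvo. A decremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2610.06373, 2026.
9. D. Fiorenza, D. Gorla and I. Salvo. An incremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2609.24719, 2026.
10. L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
11. A. Matsubayashi and Y. Saito. A faster algorithm for recognizing directed graphs invulnerable to Braess's paradox. *ATMOS 2023*, OASIcs 115, 12:1–12:19.
12. K. Menger. Zur allgemeinen Kurventheorie. *Fund. Math.* 10:96–115, 1927.
13. I. Milchtaich. Network topology and the efficiency of equilibrium. *Games Econ. Behav.* 57:321–346, 2006.
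14. T. Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. *J. Comput. Syst. Sci.* 72:922–953, 2006.
15. R. E. Tarjan. Depth-first search and linear graph algorithms. *SIAM J. Comput.* 1:146–160, 1972.
16. J. Valdes, R. E. Tarjan and E. L. Lawler. The recognition of series parallel digraphs. *SIAM J. Comput.* 11:298–313, 1982.
17. J. G. Wardrop. Some theoretical aspects of road traffic research. *Proc. Inst. Civil Engineers, Part II* 1, 1952.

## A Traffic Networks and Vulnerability

A *flow of value $r>0$* assigns non-negative amounts, with sum $r$, to the $st$-paths. Each edge $e$ has a non-negative, continuous, non-decreasing *latency function* $l_e$ of the total flow through it. The latency of a path is the sum of the latencies of its edges.

A flow is at *Wardrop equilibrium* if every path with positive flow has minimum latency. If the net has an $st$-path, equilibria exist and all have the same minimum latency $L(G,r,l)$; see [14]. The net is *vulnerable* if $L(G',r,l)<L(G,r,l)$ for some $r$, some $l$, and some subgraph $G'$ with an $st$-path. In particular, a net with no $st$-path is not vulnerable.

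A net is *series-parallel* if it can be built from the single edge $s\to t$ by repeatedly subdividing an edge or doubling an edge [6].

*Proof of Fact 2(a).* The value $L$ depends only on $r$, the $st$-paths, and the latencies of their edges. Let $H$ arise from $G$ by deleting redundant edges. Then $H$ has the same $st$-paths as $G$, and each subgraph $G'$ of $G$ has the same $st$-paths as $G'\cap H$. So a witness of vulnerability for either net gives one for the other. ∎

*Proof of Fact 2(b).* Choose one edge on each of the five paths between branch nodes, and give it the latency of the corresponding edge in the example of Section 1. Give latency $0$ to the other edges of the embedding, and $3$ to all edges outside it. For $r=1$, the flow along $s\leadsto a\leadsto u\leadsto v\leadsto b\leadsto t$ is an equilibrium with latency $2$. After the edges of $u\leadsto v$ are deleted, splitting the flow equally between the two remaining routes of the embedding is an equilibrium with latency $3/2$. ∎
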